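\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title[A sharp efficiency boundary for prognostic score adjustment]{A sharp efficiency boundary for GLM prognostic score adjustment in RCTs with many covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Marginal effects in randomized clinical trials (RCTs) are commonly estimated by averaging the predictions of a generalized linear model (GLM). H{\o}jbjerre-Frandsen, van der Laan and Schuler showed that this plug-in estimator is semi-parametrically efficient if the model contains a consistent prognostic score, the treatment effect is additive on the link scale, and the number of covariates is fixed. We extend their theorem, for the same uncorrected estimator, to models with $p$ covariate terms in a trial of size $n$, where $p$ may be as large as $o(n/\log n)$. Let $\gamma$ be the size of the treatment effect, $\delta\to0$ the error of the score and $\chi\to0$ the departure from additivity. Under regularity conditions the estimator is efficient whenever $p\,(\chi+\gamma\delta+\gamma p/n)=o(\sqrt n)$. For logistic regression this condition is also necessary in the worst case, at every effect size. With a fixed additive effect the boundary runs from $\sqrt n$ to $n^{3/4}$ as the score improves. With effects of order $n^{-1/2}$, for which trials are powered, every $p=o(n/\log n)$ is allowed. For the difference in means under 1:1 allocation we also replace additivity by a necessary and sufficient condition that permits arbitrary heterogeneity.
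\end{abstract}

\maketitle

\section{Introduction}

Baseline covariates let a randomized clinical trial (RCT) reach a given power with fewer participants. A standard way to use them is to fit a generalized linear model (GLM) with canonical link, predict each participant's outcome under both treatments, and average the predictions. Randomization makes this plug-in estimator consistent even when the model is wrong \cite{Moore,Rosenblum,Tsiatis}, and the procedure is described in regulatory guidance \cite{FDA}.

Historical controls can contribute through a prognostic score \cite{Hansen}, a prediction of the control outcome that enters the model as one more covariate. Schuler et al.\ \cite{Schuler} proved that linear adjustment for a consistent score is efficient under a constant effect. Seya and Taguri \cite{Seya} studied the uncertainty that comes from estimating the score. H{\o}jbjerre-Frandsen, van der Laan and Schuler \cite[Theorem~1]{HLS} carried the efficiency result over to canonical GLMs and general marginal effects, assuming an effect that is additive on the link scale. They advise keeping other covariates in the model as protection against a poor score. Their theorem holds the number of those covariates fixed. A single factor such as trial center can, however, contribute a hundred terms, so one needs to know how large the model may be.

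For least squares the effect of dimension has been studied in detail \cite{Lei,Jiang}. Two-step estimators in general can acquire a first-order bias once the number of covariates $p$ reaches $\sqrt n$ \cite{Cattaneo}. For the GLM plug-in estimator, Van Lancker et al.\ \cite{VanLancker} prove validity under an ultra-sparsity condition and recommend fewer than $\sqrt n$ predictors. Alene et al.\ \cite{Alene} examine the estimator in small trials with many covariates. Closest to our calculation, Zhang et al.\ \cite{Zhang} derive its bias of order $1/n$ for fixed $p$, and note that this term vanishes under correct specification. Small biases of averaged effects have also been observed in binary panel models with fixed effects \cite{Hahn,FV}. One can avoid the problem by changing the estimator, through cross-fitting or leaving one out \cite{Wager,Wu,Liao}, or through a jackknife correction \cite{Zhao}. Our question is when such a change is needed. To our knowledge, no sharp answer has been given for nonlinear GLMs.

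In this paper we show that the answer is governed by
\begin{equation}\label{eq:Lambda}
\Lambda_n=\frac{p}{\sqrt n}\Big(\chi+\gamma\delta+\gamma\frac pn\Big),
\end{equation}
where $\gamma$ measures the treatment effect, $\delta$ the error of the score and $\chi$ the departure from additivity. After fixing notation, we expand the plug-in estimator under arbitrary misspecification (Theorem~\ref{thm:exp}). Our main result is that it is efficient when $\delta$, $\chi$ and $\Lambda_n$ tend to zero (Theorem~\ref{thm:main}). The theorem of \cite{HLS} is the case of fixed $p$ and $\chi=0$. We then show that no term of \eqref{eq:Lambda} can be improved (Theorem~\ref{thm:sharp}), and that additivity can be dropped in balanced trials (Theorem~\ref{thm:het}). We close with practical consequences and two example trials. Proofs are in the appendices.

\section{Setting and notation}

The trial yields $n$ independent copies of $O=(W,A,Y)$, with covariates $W$, treatment $A\in\{0,1\}$ and outcome $Y=Y(A)$. Treatment is independent of $(W,Y(0),Y(1))$, and $\pi_a=P(A=a)\in(0,1)$ is fixed. The rest of the distribution may change with $n$. We write $\P_n$ for the sample average, $\|\cdot\|$ for the population $L^2$ norm and $|\cdot|$ for the Euclidean norm. Let
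\[
\mu(w,a)=\E[Y\mid W=w,A=a],\qquad \tau(w)=\mu(w,1)-\mu(w,0),\qquad \Psi_a=\E[Y(a)].
\]
The estimand is $\Psi=r(\Psi_1,\Psi_0)$, where $r$ is continuously differentiable near a compact set in which $(\Psi_1,\Psi_0)$ stays. With $r_a'=\partial r/\partial\Psi_a$, its efficient influence function is $\phi=r_1'\phi_1+r_0'\phi_0$, where
\begin{equation}\label{eq:IF}
\phi_a=\frac{1_a(A)}{\pi_a}\{Y-\mu(W,a)\}+\mu(W,a)-\Psi_a .
\end{equation}
We call an estimator \emph{efficient} if $\hat\Psi-\Psi=\P_n\phi+o_P(n^{-1/2})$. This is the property established in \cite{HLS}.

Let $Q_a=Q_a(u\mid w)$ be the quantile function of $Y(a)$ given $W=w$. We measure the size of the treatment effect by
\begin{equation}\label{eq:gamma}
\gamma=\sup_w\int_0^1(1+Q_0^2+Q_1^2)\,|Q_1-Q_0|\,du .
\end{equation}
Always $|\tau|\le\gamma$, and for a binary outcome $\gamma=2\sup|\tau|$. For outcomes from a natural exponential family, with parameters in a compact interior set, $\gamma$ is at most a constant times the largest effect on the natural parameter. Indeed, the two laws are then stochastically ordered, and the integrand is at most $|Q_1-Q_0|+2|Q_1^3-Q_0^3|$. Under our conditions $\gamma$ is bounded, so a reader interested only in fixed effects may replace it by $1$.

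\section{Estimating marginal effects with large generalized linear models}

Let $g$ be a canonical link. Its inverse $h$ is smooth, with $h'>0$, on an open interval $\Theta$. This covers the normal, binomial, Poisson, gamma, inverse normal and negative binomial (known dispersion) families. The design vector is
\[
x(w,a)=(f(w),\,a\,k(w)),\qquad \beta=(\alpha,\theta),
\]
where $f(w)\in\R^p$ holds the covariate terms and $k(w)$ holds those that interact with treatment. Their spans satisfy $1\in\K\subset\F$. The main-terms model has $k=1$. We write $x=x(W,A)$ and
\[
\eps=p/n .
\]
The maximum likelihood estimator (MLE) $\hat\beta$ solves $\P_n[x\{Y-h(x^\top\beta)\}]=0$. The plug-in estimator of \cite{Rosenblum} is
\[
\hat\mu(w,a)=h(x(w,a)^\top\hat\beta),\qquad \hat\Psi_a=\P_n\hat\mu(W,a),\qquad \hat\Psi=r(\hat\Psi_1,\hat\Psi_0).
\]

We use the following conditions, with a constant $L$ and a compact interval $I\subset\Theta$ that do not depend on $n$.
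\begin{enumerate}
\item[(C1)] $\E[\exp(|Y|/L)\mid W,A]\le2$.
\item[(C2)] The components of $f$ are linearly independent, as are those of $k$. Moreover $\sup F^2\le Lp\|F\|^2$ for $F\in\F$, and $\sup F^2\le L\|F\|^2$ for $F\in\K$.
\item[(C3)] The equation $\E[x\{Y-h(x^\top\beta)\}]=0$ has a solution $\beta^*$, and $\eta^*(w,a)=x(w,a)^\top\beta^*$ takes values in $I$.
\item[(C4)] Either (i) $p=o(n^{2/3})$, or (ii) $p\log n=o(n)$ and there is a factor $S=S(W)$, possibly constant, whose indicators lie in $\F$ and for which
\[
\E\exp\Big\{\frac{(F-\E[F\mid S])^2}{L\|F\|^2}\Big\}\le2\qquad\text{for all nonzero }F\in\F .
\]
\end{enumerate}
Condition (C1) admits unbounded outcomes such as counts. Condition (C2) says that no leverage greatly exceeds the average and that the number of interactions is bounded. Condition (C3) is the counterpart of the bounded coefficients and covariates in \cite{HLS,Rosenblum}. Condition (C4)(ii) allows many center indicators together with many sub-Gaussian covariates. None of the conditions requires a correct model.

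Let $\mu^*=h(\eta^*)$, $v^*=h'(\eta^*)$ and $\tau^*(w)=\mu^*(w,1)-\mu^*(w,0)$, and put
\[
H=\E[v^*(W,A)xx^\top],\qquad q(w)=x(w,0)^\top(nH)^{-1}x(w,0),\qquad \kappa=\|\tau-\tau^*\| .
\]
Thus $\kappa$ is the error of the limiting model for the conditional effect. Define $\phi_a^*$ and $\phi^*$ by putting $\mu^*$ in place of $\mu$ in \eqref{eq:IF}. Define $\hat\phi_a$ and $\hat\phi$ by plugging in $\hat\mu$ and $\hat\Psi_a$. The usual variance estimate is $\hat\sigma^2=\P_n\hat\phi^2$.

\begin{theorem}\label{thm:exp}
Assume (C1)--(C4). With probability tending to one the MLE exists and is unique, and
\begin{equation}\label{eq:exp}
\hat\Psi_a-\Psi_a=\P_n\phi_a^*+B_a+O_P\Big(\frac{\sqrt p}{n}+\kappa\eps^{3/2}+\gamma\eps^2\Big),
\end{equation}
where $B_a=(\pi_1-a)\,\E[v^*(W,a)\,q(W)\{\tau(W)-\tau^*(W)\}]$. Furthermore $B_a=O(\kappa\eps)$, $\kappa=O(\gamma)$, and $\hat\sigma^2-\var(\phi^*)\to0$ in probability.
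\end{theorem}

The proof is in Appendix~\ref{app:exp}. Up to $O(\sqrt p/n)$, the term $B_a$ is the fixed-$p$ bias of Zhang et al.\ \cite[Theorem~1]{Zhang}. What we add is the remainder. It holds almost up to $p=n$, and each of its terms that can exceed $n^{-1/2}$ shrinks with the treatment effect. The reason is that a participant's influence on their own prediction causes bias only to the extent that this influence differs between the two assignments.

\subsection{Prospective power}

Sample size calculations such as the one in \cite{HLS} start from a normal approximation with variance $\var(\phi^*)/n$. Theorem~\ref{thm:exp}, the delta method and Lyapunov's central limit theorem justify it as follows.

\begin{corollary}\label{cor:power}
Assume (C1)--(C4) and that $\var(\phi^*)$ is bounded away from zero. If $\kappa p=o(n^{1/2})$ and $\gamma p^2=o(n^{3/2})$, then $\hat\Psi-\Psi=\P_n\phi^*+o_P(n^{-1/2})$, and $\sqrt n(\hat\Psi-\Psi)/\hat\sigma$ is asymptotically standard normal. Both rate conditions hold automatically if $\gamma=O(n^{-1/2})$.
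\end{corollary}

Thus, if treatment has no effect or a uniformly small one, the size and power of the Wald test follow the classical formula for all $p$ allowed by (C4), however badly the model is specified. A marginal effect that is zero because large conditional effects cancel does not make $\gamma$ small.

\section{Leveraging a prognostic model}

Let $\hat\rho$ be a prognostic score learned from $\tilde n$ historical controls who are independent of the trial. Include $g(\hat\rho(W))$ among the components of $f$. We condition on the historical data, so that $f$ is deterministic. If the conditions of a result hold with probability tending to one, and its limits hold in probability, then its conclusion holds unconditionally. To see this, pass to almost surely convergent subsequences and use bounded convergence.

Let $\zeta(w)=g(\mu(w,1))-g(\mu(w,0))$ be the effect on the link scale. With distances in $L^2$, define
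\[
\delta=\dist\big(g(\mu(\cdot,0)),\F\big)\le\|g(\hat\rho)-g(\mu(\cdot,0))\|,\qquad \chi=\dist(\zeta,\K).
\]
An additive effect has constant $\zeta$, and so $\chi=0$.

\subsection{Efficiency}

\begin{theorem}\label{thm:main}
Assume (C1)--(C4) and that $g(\mu)$ takes values in $I$. With $\Lambda_n$ as in \eqref{eq:Lambda},
\[
\sqrt n\,(\hat\Psi_a-\Psi_a-\P_n\phi_a)=O_P\big(\delta+\chi+\sqrt{p/n}+\Lambda_n\big),\qquad a=0,1 .
\]
If $\delta$, $\chi$ and $\Lambda_n$ tend to zero, then $\hat\Psi$ is efficient and $\hat\sigma^2-\var(\phi)\to0$ in probability.
\end{theorem}

The proof is in Appendix~\ref{app:main}. There we also show that (C3) is automatic if the effect is additive, $g(\hat\rho)+a\zeta$ stays in a compact subset of $\Theta$, and $\sqrt p\,\|g(\hat\rho)-g(\mu(\cdot,0))\|\to0$.

This recovers \cite[Theorem~1]{HLS}. Its proof works with bounded data, a fixed number of covariates, a score that is bounded within the domain of the model, and a nonsingular limiting design. Conditions (C1)--(C4) then hold, $\chi=0$, and $\Lambda_n=O(n^{-1/2})$. The requirement $n=O(\tilde n)$ made there is not needed.

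Our next result shows that the condition on $\Lambda_n$ cannot be weakened.

\begin{theorem}\label{thm:sharp}
Consider main-terms logistic regression, $\pi_1=1/2$ and $\Psi=\Psi_1-\Psi_0$. Take any sequences with
\[
p\ge3,\qquad p\log n=o(n),\qquad 0<\gamma_n\le1,\qquad \delta_n\to0,\qquad 0\le\chi_n\le\min(\gamma_n,\delta_n),
\]
and form $\Lambda_n$ from $(p,\gamma_n,\delta_n,\chi_n)$. Fix $L$ and $I$ sufficiently large. Let $\mathcal C_n$ be the class of binary-outcome distributions, scores and designs that satisfy the assumptions of Theorem~\ref{thm:main} and
\[
\gamma\le\gamma_n,\qquad \|g(\hat\rho)-g(\mu(\cdot,0))\|\le\delta_n,\qquad \chi\le\chi_n .
\]
Then $\hat\Psi$ is efficient along every sequence from $\mathcal C_n$ if and only if $\Lambda_n\to0$.

If $\Lambda_n\not\to0$, there are members of $\mathcal C_n$ and a subsequence on which $\Lambda_n$ is bounded away from zero and
\[
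\sqrt n\,(\hat\Psi-\Psi-\P_n\phi)=-b_n\{1+o_P(1)\}
\]
for constants $b_n\asymp\Lambda_n$. The two-sided Wald interval then undercovers asymptotically.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. Table~\ref{tab} lists some cases.

\begin{table}[ht]
\caption{Model sizes for which Theorem~\ref{thm:main} gives efficiency ($s>0$, $0<t<1/2$). The first three rows are sharp by Theorem~\ref{thm:sharp}. The last is the whole range of (C4).}\label{tab}
\begin{tabular}{lll}
\toprule
Treatment effect & Score error & Number of terms $p$\\
\midrule
Additive, fixed & $o(1)$, at no given rate & $O(n^{1/2})$\\
Additive, fixed & $O(n^{-s})$ & $o(n^{\min(1/2+s,\;3/4)})$\\
Additive, $\gamma=O(n^{-t})$ & $O(n^{-s})$ & $o(n^{\min(1/2+s+t,\;3/4+t/2)})$\\
Any form, $\gamma=O(n^{-1/2})$ & $o(1)$ & $o(n/\log n)$\\
\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{thm:main} needs the unmodelled heterogeneity to vanish. In a balanced trial a growing model can do without this, and without any interactions. We build on the known fact that, under 1:1 allocation, only the sum of the two outcome regressions matters (\cite{Tsiatis}; \cite[Appendix~D]{HLS}).

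\begin{theorem}\label{thm:het}
Let $\pi_1=1/2$, $k=1$, $\Psi=\Psi_1-\Psi_0$ and $\Theta=\R$, as for the identity, logit and log links. Assume (C1)--(C4), that $g(\mu)$ takes values in $I$, and that $\gamma p=o(\sqrt n)$. There are a unique function $\eta^\circ$ and constant $\zeta^\circ$ with
\[
h(\eta^\circ+\zeta^\circ)+h(\eta^\circ)=\mu(\cdot,1)+\mu(\cdot,0),\qquad \E\,h(\eta^\circ(W)+\zeta^\circ)=\Psi_1 .
\]
The estimator $\hat\Psi$ is efficient if and only if $\dist(\eta^\circ,\F)\to0$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Under additivity $\eta^\circ=g(\mu(\cdot,0))$, which a consistent score supplies. Under heterogeneity the other covariate terms can supply the difference. For a fixed distribution the criterion holds whenever the spaces $\F$ become dense in $L^2$, whatever the form of the effect and the quality of the score.

\subsection{Practical implications}

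\noindent\textbf{Size of the adjustment set.} The threshold $\sqrt n$ is the relevant one when there is substantial heterogeneity that the model omits. It is too cautious when the effect is small, or additive and accompanied by an accurate score. With a fixed effect, even an exact score does not protect logistic regression beyond $n^{3/4}$. A corrected estimator should then be used.

\smallskip
\noindent\textbf{Amount of historical data.} Suppose the effect is additive, $\gamma p^2=o(n^{3/2})$, and the score error is of order $\tilde n^{-s}$. Theorem~\ref{thm:main} then asks only that $\tilde n\gg\max\{1,(\gamma p/\sqrt n)^{1/s}\}$. In a small model a better score reduces variance. In a large model it also controls the bias caused by fitting the other covariates.

\section{Two example trials}\label{sec:ex}

The following trials prove the necessity part of Theorem~\ref{thm:sharp}. Both have a binary outcome and 1:1 allocation, and both are analyzed by main-terms logistic regression. Here $\zeta>0$ is a constant and $K=p-2$.

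\smallskip
\noindent\textbf{Covariates recorded in a subgroup.} Let $U,V,X_1,\dots,X_K$ be independent random signs. For $\delta',\chi'\ge0$ let
\begin{equation}\label{eq:exA}
\logit\mu(W,a)=V(1-\delta'U)+(a-\tfrac12)(\zeta+\chi'U),\qquad \logit\hat\rho(W)=V-\zeta/2 .
\end{equation}
The covariate terms are an intercept, the score, and $1(U=1)X_j$ for $j\le K$. The subgroup $U=1$ has both the higher leverage and the larger risk difference. The resulting bias is of order $(\chi'+\zeta\delta')p/n$.

\smallskip
\noindent\textbf{Many small centers.} There are $K$ small centers, each of probability $1/(2K)$, and one large center of probability $1/2$. A marker $V$ is zero in the small centers and a random sign in the large one. Let
\begin{equation}\label{eq:exB}
\logit\mu(W,a)=V+(a-\tfrac12)\zeta,\qquad \hat\rho(W)=\mu(W,0).
\end{equation}
The covariate terms are the center indicators and the score. The effect is additive, the score is exact and the model is correct. The estimate is nevertheless shifted downwards by an amount of order $\zeta p^2/n^2$.

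\section{Discussion}

The efficiency of GLM prognostic score adjustment extends well beyond models of fixed size. The extent is set jointly by the treatment effect, the accuracy of the score and the heterogeneity, through the single quantity $\Lambda_n$.

The results have limits. Sharpness is a worst-case statement about logistic regression, and particular designs or links may do better. We assume simple randomization and a bounded number of interactions. Condition (C3) remains an assumption when the model is both large and appreciably misspecified. Finally, the theory is asymptotic, and it does not argue against small-sample corrections of the variance estimate \cite{HLS,Zhang}. Covariate-adaptive randomization and $p$ proportional to $n$ are left open.

\appendix

\section{Supporting lemmas and proof of Theorem~\ref{thm:exp}}\label{app:exp}

\subsection{Conventions}

The constants $c$ and $C$, and those implicit in $\lesssim$, depend only on $L$, $I$, $h$ and $\pi_1$. We take $n$ large. The fit depends only on the spans $\F$ and $\K$, so we may assume that $f$ and $k$ each have orthonormal components. By (C2),
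\[
|x(w,a)|^2\lesssim p,\qquad |x(w,1)-x(w,0)|=|k(w)|\lesssim1 .
\]
Since $\E(x^\top\beta)^2=\pi_0\|f^\top\alpha\|^2+\pi_1\|f^\top\alpha+k^\top\theta\|^2$, the eigenvalues of $\E[xx^\top]$ and $H$ lie in $[c,C]$. In particular $|\E[x\xi]|\lesssim\|\xi\|$ for every scalar variable $\xi$.

\smallskip
\noindent\textbf{Extension of the link.} Fix a compact interval $J\subset\Theta$ that contains $I$ in its interior. Replace $h$ by a function on $\R$ that agrees with it on $J$ and satisfies $c\le h'\le C$ and $|h''|+|h'''|\le C$. This does not affect $\beta^*$. All fits below use the extended function. Lemma~\ref{lem:sup} shows that the full-sample fit equals the ordinary MLE with probability tending to one.

\smallskip
\noindent\textbf{Regular samples.} Let $Z=Y-\mu^*(W,A)$. It is conditionally sub-exponential, and $\E[xZ]=0$. For a sample of size $N\in\{n-1,n\}$ put $G=\P_N[xZ]$. Call the sample \emph{regular} if
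\[
\P_N[xx^\top]\succeq\tfrac12\E[xx^\top],\qquad \P_N[ff^\top]\preceq2\,\E[ff^\top],\qquad |G|\le1 .
\]
We use two concentration inequalities. First, an average of $N$ i.i.d.\ positive semidefinite $d\times d$ matrices, with identity mean and norm at most $b$, has spectrum in $[1/2,2]$ except with probability $2de^{-cN/b}$ \cite{Tropp}. Second, i.i.d.\ centered vectors with $\E|\xi|^m\le m!\,b^m$ for all $m\ge2$ satisfy $P(|\P_N\xi|>1)\le2e^{-cN/(b^2+b)}$ \cite{Pinelis}. A sample is therefore irregular with probability at most $Cpe^{-cn/p}$. As $p\log n=o(n)$, this is smaller than every power of $1/n$.

On a regular sample the score is the gradient of a strongly concave function. It has a unique zero $\hat\beta$, and
\begin{equation}\label{eq:mono}
|\hat\beta-\beta|\lesssim\big|\P_N[x\{Y-h(x^\top\beta)\}]\big|\qquad\text{for every }\beta .
\end{equation}
On an irregular sample we set the fit equal to $\beta^*$, and the fitted Hessian below equal to $H$. Write $\Delta=(\Delta_\alpha,\Delta_\theta)=\hat\beta-\beta^*$. Then $|\Delta|\lesssim\min(|G|,1)$ on every sample. Every variable that we integrate has second moment bounded by a power of $n$. By the Cauchy--Schwarz inequality, irregular samples contribute less than every power of $1/n$ to each expectation. We omit these contributions.

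A superscript minus marks quantities computed from $n-1$ observations, such as the fit $\beta^-=(\alpha^-,\theta^-)$. For such a sample let
\[
H^-=\frac1n\sum_jh'(x_j^\top\beta^-)x_jx_j^\top,\qquad q^-(w)=x(w,0)^\top(nH^-)^{-1}x(w,0).
\]
Both $q$ and $q^-$ are bounded by $C\eps$.

\subsection{Supporting lemmas}

The first lemma is a linearization in increasing dimension, in the tradition of \cite{Portnoy}.

\begin{lemma}\label{lem:fit}
For $N\in\{n-1,n\}$ and every deterministic vector $u$,
\[
\E|\Delta|^2\lesssim\eps,\qquad \E|\Delta-H^{-1}G|^2\lesssim\eps^2,\qquad \E|u^\top\Delta|\lesssim|u|(n^{-1/2}+\eps).
\]
Moreover $\E\|q^--q\|^2\lesssim\eps^3$, where the norm integrates over an independent $W$.
\end{lemma}

\begin{proof}
The first bound follows from $\E|G|^2\lesssim\eps$. The third follows from the second, because $\E(u^\top H^{-1}G)^2\lesssim|u|^2/n$.

For the second, let $\Delta_1=H^{-1}G$ and $H_N=\P_N[v^*xx^\top]$. Apply \eqref{eq:mono} at $\beta^*+\Delta_1$. Taylor's theorem and the bound $|\P_N[x\xi]|^2\lesssim\P_N\xi^2$ give
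\[
|\Delta-\Delta_1|^2\lesssim|(H_N-H)\Delta_1|^2+\P_N(x^\top\Delta_1)^4 .
\]
In $x_i^\top\Delta_1=N^{-1}\sum_jx_i^\top H^{-1}x_jZ_j$, the term $j=i$ has fourth moment $O(\eps^4)$. Given $O_i$, the other terms are independent and centered, with second moments $O(p/n^2)$ and fourth moments $O(p^3/n^4)$. Hence $\E(x_i^\top\Delta_1)^4\lesssim\eps^2$.

Next, $(H_N-H)\Delta_1=N^{-2}\sum_{i,j}\xi_{ij}$ with $\xi_{ij}=(v_i^*x_ix_i^\top-H)H^{-1}x_jZ_j$. For $i\ne j$, the vector $\xi_{ij}$ is centered given either observation, and $\E|\xi_{ij}|^2\lesssim p^2$. Terms belonging to different unordered pairs are orthogonal, so the off-diagonal part has second moment $O(\eps^2)$. On the diagonal, $|\E\xi_{ii}|\lesssim\|v^*x^\top H^{-1}xZ\|\lesssim p$ and $\E|\xi_{ii}|^2\lesssim p^3$. That part has second moment $O(\eps^2+\eps^3)$.

For the last bound, note that $(x^\top Mx)^2\le|x|^2|Mx|^2$ for every matrix $M$. With the Frobenius norm, this gives
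\begin{equation}\label{eq:frob}
\P_N(x^\top Mx)^2+\|x(W,0)^\top Mx(W,0)\|^2\lesssim p\|M\|_F^2 .
\end{equation}
Take the inner product of $(n/N)H^--H_N=\P_N[\{h'(x^\top\beta^-)-v^*\}xx^\top]$ with any $M$ of unit Frobenius norm. By Cauchy--Schwarz and \eqref{eq:frob}, the result is $O(\sqrt p\,|\Delta^-|)$. Also $\E\|H_N-H\|_F^2\lesssim p^2/n$ and $\|H^-\|_F\lesssim\sqrt p$. Thus $\E\|H^--H\|_F^2\lesssim p\eps$. The same holds for the inverses, because the eigenvalues are bounded below. By \eqref{eq:frob}, $\E\|q^--q\|^2\lesssim p^2\eps/n^2=\eps^3$.
\end{proof}

The next lemma is the central step. Leave-one-out expansions are standard in high-dimensional regression \cite{ElKaroui,Sur}. Here we expand the \emph{difference} between the two fits that one participant can produce, so that the second-order error is proportional to the effect of treatment.

\begin{lemma}\label{lem:switch}
Fix a regular sample of size $n-1$ and values $w,y_0,y_1$. Let $\beta^-+d_a$ be the zero of the score after adding the observation $(w,a,y_a)$. Put
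\begin{gather*}
x^a=x(w,a),\qquad \eta_a=x^{a\top}\beta^-,\qquad z_a=y_a-h(\eta_a),\qquad t_a=y_a-h(\eta_a+x^{a\top}d_a),\\
R=1+|z_0|+|z_1|,\qquad \Gamma=|z_1-z_0|+|\theta^-| .
\end{gather*}
Then $|t_a|\le|z_a|$ and $|d_a|\lesssim\sqrt p\,|t_a|/n$. Moreover, for $a=0,1$,
\begin{equation}\label{eq:switch}
h(\eta_a+x^{a\top}d_1)-h(\eta_a+x^{a\top}d_0)=h'(\eta_a)q^-(w)(z_1-z_0)+O\big(R^2\{\eps^2\Gamma+\sqrt p/n\}\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi(d)=\sum_jx_j\{h(x_j^\top(\beta^-+d))-h(x_j^\top\beta^-)\}$, summed over the $n-1$ observations. It satisfies
\begin{equation}\label{eq:Phi}
(d-d')^\top\{\Phi(d)-\Phi(d')\}\ge cn|d-d'|^2,
\end{equation}
and the new score equation reads $\Phi(d_a)=x^at_a$. This gives the bound on $d_a$. With $u_a=x^{a\top}d_a$, it also gives $t_au_a\ge0$. Since $z_a-t_a$ has the sign of $u_a$, we obtain $|t_a|\le|z_a|$. In particular $|x^\top d_a|\lesssim\eps R$ for every design vector $x$.

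Let $D=d_1-d_0$. Subtracting the two score equations gives
\begin{equation}\label{eq:diff}
\Phi(d_1)-\Phi(d_0)=x^0(t_1-t_0)+(x^1-x^0)t_1 .
\end{equation}
By \eqref{eq:Phi}, $|D|\lesssim(\sqrt p\,|t_1-t_0|+R)/n$. Since $u_1-u_0=x^{0\top}D+(x^1-x^0)^\top d_1$, it follows that $|u_1-u_0|\lesssim\eps|t_1-t_0|+R\sqrt p/n$.

Now $z_a-t_a=h(\eta_a+u_a)-h(\eta_a)$ and $|\eta_1-\eta_0|\lesssim|\theta^-|$. Therefore
\[
|(t_1-t_0)-(z_1-z_0)|\lesssim|u_1-u_0|+|\theta^-||u_0|\lesssim\eps|t_1-t_0|+R(\eps|\theta^-|+\sqrt p/n).
\]
As $\eps\to0$, we can solve this inequality to get
\begin{equation}\label{eq:tD}
|(t_1-t_0)-(z_1-z_0)|\lesssim R(\eps\Gamma+\sqrt p/n),\qquad |D|\lesssim R(\sqrt p\,\Gamma+1)/n .
\end{equation}

On the segment from $d_0$ to $d_1$, each linear predictor is within $C\eps R$ of its value at $\beta^-$. The left side of \eqref{eq:diff} thus equals $n(H^-+M)D$ for a matrix $M$ of operator norm $O(\eps R)$. Inserting \eqref{eq:tD} yields
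\[
|D-(nH^-)^{-1}x^0(z_1-z_0)|\lesssim R^2(\sqrt p\,\eps\Gamma+1)/n .
\]
Multiply by $x^{a\top}$ and use $|(x^a-x^0)^\top(nH^-)^{-1}x^0|\lesssim\sqrt p/n$ to obtain
\[
x^{a\top}D=q^-(w)(z_1-z_0)+O\big(R^2\{\eps^2\Gamma+\sqrt p/n\}\big).
\]
Finally, the left side of \eqref{eq:switch} is $\{h'(\eta_a)+O(\eps R)\}x^{a\top}D$, and $|x^{a\top}D|\lesssim R(\eps\Gamma+\sqrt p/n)$ by \eqref{eq:tD}.
\end{proof}

Let $\E_i$ integrate over $O_i$ with the other observations fixed. The following is a known bound for the discrete divergence operator (see \cite{DH}). We include its short proof.

\begin{lemma}\label{lem:var}
For square-integrable functions $V_1,\dots,V_n$ of the sample,
\[
\Big\|\sum_i(V_i-\E_iV_i)\Big\|^2\le\sum_{i,j}\|V_i-\E_jV_i\|^2 .
\]
\end{lemma}

\begin{proof}
The operators $\Pi_i=\mathrm{Id}-\E_i$ are commuting orthogonal projections. Hence
\[
\E[\Pi_iV_i\,\Pi_jV_j]=\E[\Pi_jV_i\,\Pi_iV_j]\le\tfrac12\big(\|\Pi_jV_i\|^2+\|\Pi_iV_j\|^2\big).
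\]
Sum over $i$ and $j$.
\end{proof}

\begin{lemma}\label{lem:sup}
For the full sample, $M_n=\max_{i,a}|x(W_i,a)^\top\Delta|\to0$ in probability. With probability tending to one, $\hat\beta$ is the unique MLE of the original GLM, and the original and extended links give the same predictions at every $(W_i,a)$.
\end{lemma}

\begin{proof}
By (C1) and (C3), $\max_i|Z_i|=O_P(\log n)$. Recall that $\eps\log n\to0$.

Under (C4)(i), the part $\Delta-H^{-1}G$ contributes $O_P(\sqrt p\,\eps)=o_P(1)$ to $M_n$, by Lemma~\ref{lem:fit}. In $x(W_i,a)^\top H^{-1}G$, the $i$th summand is $O_P(\eps\log n)$ uniformly in $i$. Given $W_i$, the other summands are independent and centered. They satisfy Bernstein's moment condition with scale $O(\eps)$ and total variance $O(\eps)$. Bernstein's inequality and a union bound make their sum $O_P(\sqrt{\eps\log n})$, uniformly in $i$ and $a$.

Under (C4)(ii), let $\tilde f=f-\E[f\mid S]$, so that $|\tilde f|\lesssim\sqrt p$. Let $\Delta^{(i)}$ be the error of the fit without $O_i$. By \eqref{eq:mono},
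\[
\max_i|\Delta^{(i)}|\lesssim|G|+\sqrt p\max_i|Z_i|/n=O_P(\sqrt\eps).
\]
As $W_i$ is independent of $\Delta^{(i)}$, the sub-Gaussian condition and a union bound give $\max_i|\tilde f(W_i)^\top\Delta_\alpha^{(i)}|=O_P(\sqrt{\eps\log n})$. Lemma~\ref{lem:switch} gives $|\Delta-\Delta^{(i)}|\lesssim\sqrt p\,(|Z_i|+M_n)/n$. Together,
\[
\tilde M_n:=\max_i|\tilde f(W_i)^\top\Delta_\alpha|\le o_P(1)+C\eps M_n .
\]
For a level $s$ of the factor, let $c_s=\E[f\mid S=s]^\top\Delta_\alpha$. The score equation for its indicator is
\[
\sum_{i:S_i=s}\big\{Z_i-\bar v_i\big(c_s+\tilde f(W_i)^\top\Delta_\alpha+A_ik(W_i)^\top\Delta_\theta\big)\big\}=0,
\]
with $\bar v_i\in[c,C]$ from the mean value theorem. Thus $|c_s|\lesssim|\bar Z_s|+\tilde M_n+|\Delta|$, where $\bar Z_s$ is the mean of the $Z_i$ at level $s$. Each level has probability at least $1/(Lp)$ by (C2), and $\E[Z\mid S]=0$ by (C3). Bernstein's inequality, applied to the level counts and the level sums, gives $\max_s|\bar Z_s|=O_P(\sqrt{\eps\log n})$. Hence $M_n\le o_P(1)+C\eps M_n$, and $M_n=o_P(1)$.

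In both cases all $2n$ linear predictors lie in $J$ with probability tending to one. Then $\hat\beta$ solves the original score equation, and strict concavity makes it the unique MLE.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}

By Lemma~\ref{lem:sup} we may work with the extended link. Let $\omega$ be the constant $1$ or a component of $k$. Both $\omega$ and $A\omega$ lie in the span of the design. Hence $\P_n[1_a(A)\omega(Y-\hat\mu)]=0$ and $\E[1_a(A)\omega Z]=0$ for $a=0,1$. Rearranging the first identity gives
\begin{equation}\label{eq:aipw}
\P_n[\omega(\hat\mu-\mu^*)(W,a)]=\frac{\P_n[1_a(A)\omega Z]}{\pi_a}+\frac{1-2a}{\pi_a}\mathcal R_a(\omega),
\end{equation}
where
\[
\mathcal R_a(\omega)=\frac1n\sum_iV_i,\qquad V_i=(A_i-\pi_1)\,\omega(W_i)\,(\hat\mu-\mu^*)(W_i,a).
\]

\smallskip
\noindent\emph{Step 1: the fitted effect.} The population equations give $\E[k\tau^*]=\E[k\tau]$. Since $\tau^*=\bar v\,k^\top\theta^*$ for a function $\bar v\ge c$,
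\[
c|\theta^*|^2\le\theta^{*\top}\E[k\tau]\lesssim\gamma|\theta^*| .
\]
Thus $|\theta^*|\lesssim\gamma$ and $\kappa\lesssim\gamma\lesssim1$. Define
\[
T(w,t)=h(\eta^*(w,1)+t)-h(\eta^*(w,0)+t)-\tau^*(w).
\]
Then $T(w,0)=0$ and $|\partial_tT|+|\partial_t^2T|\lesssim\gamma$. The fitted effect $\hat\tau=\hat\mu(\cdot,1)-\hat\mu(\cdot,0)$ satisfies
\begin{equation}\label{eq:tau}
\hat\tau(w)-\tau^*(w)=T(w,f(w)^\top\Delta_\alpha)+\bar v(w)\,k(w)^\top\Delta_\theta
\end{equation}
for some $\bar v\in[c,C]$. The same holds for the effect $\tau^-$ fitted from $n-1$ observations.

\smallskip
\noindent\emph{Step 2: fluctuation.} By Lemma~\ref{lem:fit}, $\sum_i\|V_i\|^2\lesssim n\E|\Delta|^2\lesssim p$. For $j\ne i$, let $V_i^{(j)}$ be $V_i$ computed from the fit without $O_j$. It does not depend on $O_j$, so $\|V_i-\E_jV_i\|\le\|V_i-V_i^{(j)}\|$. The out-of-sample residual $z_a$ in Lemma~\ref{lem:switch} has bounded second moment. Hence, for each $j$,
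\[
\sum_{i\ne j}\|V_i-V_i^{(j)}\|^2\lesssim n\,\E|\Delta-\Delta^{(j)}|^2\lesssim p/n .
\]
Lemma~\ref{lem:var} now yields
\begin{equation}\label{eq:fluct}
\Big\|\mathcal R_a(\omega)-\frac1n\sum_i\E_iV_i\Big\|\lesssim\frac{\sqrt p}n .
\end{equation}

\smallskip
\noindent\emph{Step 3: conditional mean.} Fix $i$, let $\beta^-$ be the fit without $O_i$, and put $\vartheta=|\theta^--\theta^*|$. The law of the observed data is unchanged if we generate both potential outcomes of participant $i$ from one uniform variable, through $Q_0$ and $Q_1$. We do so. Averaging $V_i$ over $A_i$ gives $\pi_1\pi_0\omega$ times the left side of \eqref{eq:switch}, with $y_a=Y_i(a)$. Fixing $A_i$ increases the probability of an irregular sample by at most a constant factor.

In the notation of Lemma~\ref{lem:switch}, $z_1-z_0$ has conditional mean $(\tau-\tau^-)(W_i)$. Also
\[
R\lesssim1+|Y_i(0)|+|Y_i(1)|+|f(W_i)^\top\Delta_\alpha^-|,\qquad \Gamma\lesssim|Y_i(1)-Y_i(0)|+\gamma+\vartheta .
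\]
By \eqref{eq:gamma} and $|\Delta^-|\lesssim1$, we have $\E_iR^2\lesssim1$ and $\E_i[R^2\Gamma]\lesssim\gamma+\vartheta$. Put $m^-=h'(x(\cdot,a)^\top\beta^-)q^-$ and $m^*=v^*(\cdot,a)q$. Then
\begin{equation}\label{eq:cond}
\E_iV_i=\pi_1\pi_0\,\E_i[\omega m^-(\tau-\tau^-)]+O\big(\eps^2(\gamma+\vartheta)+\sqrt p/n\big).
\end{equation}
Both $m^-$ and $m^*$ are $O(\eps)$, and $\E\|m^--m^*\|^2\lesssim\eps^3$ by Lemma~\ref{lem:fit}. With $T^-=T(\cdot,f^\top\Delta_\alpha^-)$, equation \eqref{eq:tau} gives
\[
m^-(\tau-\tau^-)-m^*(\tau-\tau^*)=(m^--m^*)(\tau-\tau^*-T^-)-m^*T^-+O(\eps\vartheta).
\]
Multiply by $\omega$ and apply $\E_i$. Since $\|T^-\|\lesssim\gamma|\Delta^-|$, the first term on the right has expected absolute value $O(\eps^{3/2}\{\kappa+\gamma\sqrt\eps\})$. For the second term,
\[
\E_i[\omega m^*T^-]=u^\top\Delta_\alpha^-+O(\gamma\eps|\Delta^-|^2),\qquad u=\E[\omega m^*\,\partial_tT(W,0)f].
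\]
The vector $u$ is deterministic and $|u|\lesssim\gamma\eps$. By Lemma~\ref{lem:fit}, this term has expected absolute value $O(\gamma\eps\{n^{-1/2}+\eps\})$.

Let $e_n=\E|\hat\theta-\theta^*|$. Lemma~\ref{lem:switch} gives $\E\vartheta\le e_n+C\sqrt p/n$. Combining the bounds above with \eqref{eq:fluct} and \eqref{eq:cond}, and using $\eps n^{-1/2}\le\sqrt p/n$, we find
\begin{equation}\label{eq:R}
\E\big|\mathcal R_a(\omega)-\pi_1\pi_0\E[\omega m^*(\tau-\tau^*)]\big|\lesssim\frac{\sqrt p}n+\kappa\eps^{3/2}+\gamma\eps^2+\eps e_n .
\end{equation}

\smallskip
\noindent\emph{Step 4: the treatment coefficient.} The centering constant in \eqref{eq:R} is $O(\kappa\eps)=O(\gamma\eps)$. Apply \eqref{eq:aipw} and \eqref{eq:R} to both arms and to each of the at most $L$ components of $k$. This gives
\[
\E\big|\P_n[k(\hat\tau-\tau^*)]\big|\lesssim n^{-1/2}+\gamma\eps+\eps e_n .
\]
On the other hand,
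\[
\P_n[\omega\,T(W,f^\top\Delta_\alpha)]=\P_n[\omega\,\partial_tT(W,0)f]^\top\Delta_\alpha+O(\gamma|\Delta|^2).
\]
The average on the right has a mean of length $O(\gamma)$, and a root mean square deviation $O(\gamma\sqrt\eps)$ from that mean. By Lemma~\ref{lem:fit}, the whole expression has expected absolute value $O(\gamma\{n^{-1/2}+\eps\})$.

On a regular sample the eigenvalues of $\P_n[\bar vkk^\top]$ are bounded below. Multiplying \eqref{eq:tau} by $k$ and averaging therefore gives $e_n\lesssim n^{-1/2}+\gamma\eps+\eps e_n$. Since $e_n$ is finite and $\eps\to0$,
\[
e_n\lesssim n^{-1/2}+\gamma\eps .
\]
The last term in \eqref{eq:R} is thus absorbed by the others. Taking $\omega=1$ in \eqref{eq:aipw}, and noting that $(1-2a)\pi_1\pi_0/\pi_a=\pi_1-a$, proves \eqref{eq:exp}.

Finally, $\P_n(\hat\phi_a-\phi_a^*)^2\lesssim|\Delta|^2+(\hat\Psi_a-\Psi_a)^2=o_P(1)$. The derivatives of $r$ are continuous and $\phi^*$ has bounded fourth moment. Hence $\hat\sigma^2-\var(\phi^*)=o_P(1)$. \qed

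\section{Proofs of the efficiency results}\label{app:main}

We keep the conventions of Appendix~\ref{app:exp}. With the extended link, the population score equation always has a unique solution $\beta^*$.

\begin{lemma}\label{lem:approx}
If $g(\mu)$ takes values in $J$, then $\|\eta^*-g(\mu)\|\lesssim\|x^\top\beta-g(\mu)\|$ for every $\beta$.
\end{lemma}

\begin{proof}
The function $\mu^*-\mu$ is orthogonal to $x^\top(\beta^*-\beta)$. Therefore
\begin{align*}
c\|\eta^*-g(\mu)\|^2&\le\E[(\mu^*-\mu)(\eta^*-g(\mu))]=\E[(\mu^*-\mu)(x^\top\beta-g(\mu))]\\
&\le C\|\eta^*-g(\mu)\|\,\|x^\top\beta-g(\mu)\| .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f^\top\bar\alpha$ and $k^\top\bar\theta$ be the projections of $g(\mu(\cdot,0))$ and $\zeta$. Lemma~\ref{lem:approx} gives $\|\eta^*-g(\mu)\|\lesssim\delta+\chi$. Since
\[
\phi_a^*-\phi_a=\{1-1_a(A)/\pi_a\}(\mu^*-\mu)(W,a)
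\]
has mean zero, $\sqrt n\,\P_n(\phi_a^*-\phi_a)=O_P(\delta+\chi)$.

It remains to bound $\kappa$. Write $\eta_0^*=\eta^*(\cdot,0)$ and $\eta_0=g(\mu(\cdot,0))$. Then
\[
\tau^*-\tau=\{h(\eta_0^*+k^\top\theta^*)-h(\eta_0^*+\zeta)\}+\{h(\eta_0^*+\zeta)-h(\eta_0^*)-h(\eta_0+\zeta)+h(\eta_0)\}.
\]
Because $|\zeta|\lesssim|\tau|\le\gamma$, the second bracket is $O(\gamma|\eta_0^*-\eta_0|)$. Applying the mean value theorem to the first bracket gives
\[
\tau^*-\tau=\bar v\,k^\top(\theta^*-\bar\theta)+\xi,\qquad c\le\bar v\le C,\qquad \|\xi\|\lesssim\chi+\gamma\delta .
\]
The identity $\E[k(\tau^*-\tau)]=0$ forces $|\theta^*-\bar\theta|\lesssim\|\xi\|$. Hence $\kappa\lesssim\chi+\gamma\delta$, and $\sqrt n(\kappa\eps+\gamma\eps^2)\lesssim\Lambda_n$. Theorem~\ref{thm:exp} gives the stated bound. The remaining claims follow from the delta method and $\|\phi^*-\phi\|\to0$.
\end{proof}

To verify the remark on (C3), choose $\beta$ with $x(w,a)^\top\beta=g(\hat\rho(w))+a\zeta$, and let $I$ contain the range of this function. Lemma~\ref{lem:approx} gives $|\beta^*-\beta|\lesssim\|g(\hat\rho)-g(\mu(\cdot,0))\|$. By (C2), $\sup|x^\top(\beta^*-\beta)|\to0$. So $\eta^*$ eventually lies in $J$, where the two links agree, and (C3) holds with $J$ in place of $I$.

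\begin{proof}[Proof of Theorem~\ref{thm:het}]
For $z\in\R$, the equation $h(\eta+z)+h(\eta)=\mu(w,1)+\mu(w,0)$ has a unique solution $\eta_z(w)$. It lies between $g(\mu(w,0))$ and $g(\mu(w,1))-z$. The value $h(\eta_z(w)+z)$ is continuous and strictly increasing in $z$, and it equals $\mu(w,1)$ at $z=\zeta(w)$. Its expectation therefore equals $\Psi_1$ at a unique point $\zeta^\circ\in[\inf\zeta,\sup\zeta]$. This proves existence and uniqueness. The functions $\eta^\circ$ and $\eta^\circ+\zeta^\circ$ are bounded in terms of $I$, and we take $J$ to contain their ranges.

Let $\mu^\circ(w,a)=h(\eta^\circ(w)+a\zeta^\circ)$ and $e_a=(\mu^*-\mu^\circ)(\cdot,a)$. Then $\phi^*-\phi=(1-2A)(e_1+e_0)$. Since $\gamma p=o(\sqrt n)$, Theorem~\ref{thm:exp} gives $\hat\Psi-\Psi=\P_n\phi^*+o_P(n^{-1/2})$. The variable $\phi^*-\phi$ is bounded and centered. By Chebyshev's inequality and the central limit theorem, efficiency is equivalent to $\|e_1+e_0\|\to0$.

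The population score equation involves $\mu$ only through $\mu(\cdot,1)+\mu(\cdot,0)$ and $\Psi_1$. It is therefore unchanged when $\mu$ is replaced by $\mu^\circ$. Lemma~\ref{lem:approx} gives $\|e_a\|\lesssim\dist(\eta^\circ,\F)$, which proves sufficiency.

Conversely, suppose that $\|e_1+e_0\|\to0$. The mean value theorem gives $\theta^*-\zeta^\circ=e_1/v_1-e_0/v_0$ for functions $v_a\in[c,C]$. Hence
\[
e_1=(\theta^*-\zeta^\circ)\frac{v_0v_1}{v_0+v_1}+\frac{v_1}{v_0+v_1}(e_1+e_0).
\]
Since $\E e_1=0$, we get $\theta^*-\zeta^\circ\to0$. Then $\|e_1\|\to0$ and $\|e_0\|\to0$. It follows that $\|\eta^*(\cdot,0)-\eta^\circ\|\to0$, and $\eta^*(\cdot,0)\in\F$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Sufficiency follows from Theorem~\ref{thm:main}. Suppose that $\Lambda_n\not\to0$, and pass to a subsequence on which it is bounded away from zero. On this subsequence $p\to\infty$. Passing to a further subsequence, the ratio $(\chi_n+\gamma_n\delta_n)/(\gamma_n\eps)$ either tends to infinity or stays bounded. We treat these cases with the two trials of Section~\ref{sec:ex}. Here $h$ is the logistic function.

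\subsection{The ratio tends to infinity}

Use \eqref{eq:exA} with $\zeta=\gamma_n/2$, $\delta'=\delta_n/2$ and $\chi'=\chi_n/4$. Then $\gamma\le\gamma_n$ and $\chi=\chi'$, and the score error is at most $\delta'+\chi'/2\le\delta_n$. The functions $1$, $V$ and $\sqrt2\,1(U=1)X_j$ form an orthonormal basis of $\F$. This gives (C2), and Hoeffding's inequality gives (C4)(ii) with constant $S$.

The map $(V,a)\mapsto(-V,1-a)$ sends $\mu$ to $1-\mu$. So $\logit\E[Y\mid V,A=a]$ is odd under this map, and is therefore a linear combination of $V$ and $a-\frac12$. It solves the population score equations, including those for the terms in $X_j$, which are independent and centered. Thus $\mu^*=\E[Y\mid V,A]$, and (C3) holds.

By the same symmetry, $\bar v=\{v^*(W,0)+v^*(W,1)\}/2$ is constant. The matrix $H$ is block diagonal, and its block for the $X_j$ is $\bar v$ times the identity. Hence
\[
q(W)=\frac{2K}{n\bar v}\,1(U=1)+O(1/n).
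\]
Let $t(u,z)=h(u+z/2)-h(u-z/2)$. For either value of $V$, the effect $\tau$ equals $\tau_\pm=t(1\mp\delta',\zeta\pm\chi')$ when $U=\pm1$. So $\tau^*=(\tau_++\tau_-)/2$, and
\[
B_1-B_0=-\bar v\,\E[q(\tau-\tau^*)]=-\frac K{2n}(\tau_+-\tau_-)+O(1/n).
\]
For $u\in[1/2,3/2]$ and $z\in[\zeta/2,3\zeta/2]$ we have $\partial_zt\asymp1$. We also have $-\partial_ut\asymp\zeta$, because $h''$ is negative and bounded away from zero on $[1/8,2]$. Consequently
\[
2\kappa=\tau_+-\tau_-\asymp\chi_n+\gamma_n\delta_n,\qquad -\sqrt n\,(B_1-B_0)\asymp\Lambda_n .
\]
After multiplication by $\sqrt n$, the remainder in \eqref{eq:exp} and $\P_n(\phi^*-\phi)$ are both $o_P(\Lambda_n)$. This proves the expansion in this case.

\subsection{The ratio stays bounded}

Use \eqref{eq:exB} with $\zeta=\gamma_n$. Now $\Lambda_n\asymp\sqrt n\,\zeta\eps^2$, so that
\begin{equation}\label{eq:regime}
n^{-1/2}=O(\zeta\eps^2).
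\end{equation}
The space $\F$ is spanned by the indicators of $p$ strata: the $K$ small centers and the two halves $V=\pm1$ of the large center. With $S$ the stratum, (C1)--(C4) hold. Also $\mu^*=\mu$ and $\gamma\le\gamma_n$, so the trial belongs to $\mathcal C_n$.

Let stratum $s$ have $m_s$ participants, of whom $n_{as}$ are in arm $a$. Bernstein's inequality gives $m_s/\E m_s\to1$ in probability, uniformly in $s$. Let $e_{as}$ be the value of $(\hat\mu-\mu)(\cdot,a)$ in the stratum, and define
\[
d_s=e_{1s}-e_{0s},\qquad \bar e_s=\frac{e_{1s}+e_{0s}}2,\qquad z_s=\frac{n_{1s}-n_{0s}}{\sqrt{m_s}},\qquad u_s=\frac1{\sqrt{m_s}}\sum_{i:S_i=s}Z_i .
\]
By Lemma~\ref{lem:sup}, $\max_{a,s}|e_{as}|=o_P(1)$. The score equation of the stratum is $\sqrt{m_s}\,\bar e_s=u_s-z_sd_s/2$. With \eqref{eq:aipw}, this gives
\begin{equation}\label{eq:strata}
\hat\Psi-\Psi-\P_n\phi=-\frac2n\sum_sz_s\sqrt{m_s}\,\bar e_s=-\frac2n\sum_sz_su_s+\frac1n\sum_sz_s^2d_s .
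\end{equation}

Given the stratum sizes, the pairs $(z_s,u_s)$ are independent and have bounded moments of every fixed order. They satisfy $\E z_s^2=1$ and $\E[u_s\mid z_s]=0$. The first sum on the right of \eqref{eq:strata} therefore contributes $O_P(\sqrt p/n)=o_P(\zeta\eps^2)$. In a small center both arms have outcome variance $v=h'(\zeta/2)$, so $\E[u_s^2\mid z_s]=v$. Chebyshev's inequality and $\max_s|d_s|=o_P(1)$ now give, for sums over the small centers,
\begin{equation}\label{eq:lln}
\frac1K\sum z_s^2=1+o_P(1),\qquad \frac1K\sum m_s\bar e_s^2=v+o_P(1),\qquad \frac1K\sum z_s^2m_s\bar e_s^2=v+o_P(1).
\end{equation}

We next use the fact that all strata share one fitted odds ratio. Two probabilities $\frac12+y\pm\tau/2$ with log odds ratio $\zeta$ satisfy
\[
2\tau=\tanh(\zeta/2)\,(1+\tau^2-4y^2).
\]
Apply this to the true values $(y_s,\tau_s)$, with $\lambda=\tanh(\zeta/2)\asymp\zeta$. Apply it also to the fitted values $(\hat y_s,\hat\tau_s)=(y_s+\bar e_s,\tau_s+d_s)$, with $\hat\lambda=\tanh(\hat\theta/2)$. Subtraction gives
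\[
d_s\{2-\lambda(\hat\tau_s+\tau_s)\}=(\hat\lambda-\lambda)(1+\hat\tau_s^2-4\hat y_s^2)-4\lambda(\hat y_s^2-y_s^2).
\]
In the small centers $y_s=0$. In the two large strata $\bar e_s=O_P(n^{-1/2})$, and the values of $\tau_s$ and of $y_s^2$ agree. Thus, uniformly in $s$,
\begin{equation}\label{eq:ds}
d_s=\begin{cases}\{c_1+o_P(1)\}(\hat\lambda-\lambda)-\{c_2+o_P(1)\}\lambda\bar e_s^2&\text{in the small centers},\\[2pt]
\{c_3+o_P(1)\}(\hat\lambda-\lambda)+O_P(n^{-1/2})&\text{in the large strata}.\end{cases}
\end{equation}
Here $c_1$ and $c_3$ are the respective values of $(1+\tau_s^2-4y_s^2)/(2-2\lambda\tau_s)$, and $c_2=2/(1-\lambda\tau_s)$. All three are deterministic and bounded away from zero and infinity.

By Theorem~\ref{thm:exp} with $\kappa=0$, and by \eqref{eq:regime},
\[
\frac1n\sum_sm_sd_s=\hat\Psi-\P_n\tau=O_P(n^{-1/2}+\zeta\eps^2)=o_P(\zeta\eps).
\]
The small centers and the large strata each hold a fraction $\frac12+o_P(1)$ of the sample. Inserting \eqref{eq:ds} and \eqref{eq:lln} gives
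\[
\hat\lambda-\lambda=\frac{2c_2v\lambda}{c_1+c_3}\,\frac Kn\,\{1+o_P(1)\}.
\]
We return to \eqref{eq:strata}. The large strata contribute $O_P(1/n)$ to its last sum, and $m_s=\{1+o_P(1)\}n/(2K)$ in the small centers. Hence
\begin{align*}
\hat\Psi-\Psi-\P_n\phi&=\frac Kn\Big\{c_1(\hat\lambda-\lambda)-c_2v\lambda\frac{2K}n\Big\}+o_P(\zeta\eps^2)\\
&=-\frac{2c_2c_3v}{c_1+c_3}\,\lambda\,\frac{K^2}{n^2}\,\{1+o_P(1)\}.
\end{align*}
Multiplied by $\sqrt n$, this is of exact order $\Lambda_n$, as claimed.

In both cases $\hat\sigma^2-\var(\phi)=o_P(1)$, and $\var(\phi)$ is bounded away from zero and infinity. The Wald statistic is thus an asymptotically standard normal variable plus a shift $-b_n\{1+o_P(1)\}/\sqrt{\var(\phi)}$. Since $b_n$ is bounded away from zero, the limiting coverage is below the nominal level. \qed

\end{document}
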